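# Diffusion Blend Needs a Majority: Sharp Error Bounds for Inference-Time Multi-Preference Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion Blend aligns a diffusion model with a weighted sum of $m$ rewards by averaging the backward drifts of $m$ fine-tuned models. Its original analysis bounds the drift error pointwise by instance-dependent quantities, and does not say how much of the alignment objective is lost. We determine the worst-case loss over all dimensions, pre-trained models and rewards in $[0,1]$. For a large KL weight $\alpha$ the loss is $\Theta(\alpha^{-3})$. As $\alpha\to0$ it has a threshold in the largest preference weight $w_*$. It tends to $2w_*(1-w_*)/(2w_*-1)$ if $w_*>1/2$, has order $1/\alpha$ if $w_*=1/2$, and equals $e^{(\kappa(w)+o(1))/\alpha}$ if $w_*<1/2$. We characterize $\kappa(w)$ exactly; for uniform weights it is $1-2/m$. We also give a higher-order blend that reaches any accuracy along a single trajectory, using an asymptotically optimal number of models for the trajectory-level objective.

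## 1 Introduction

Reward fine-tuning of a diffusion model maximizes an expected reward minus $\alpha$ times a KL divergence from the pre-trained model (Fan et al., 2023; Uehara et al., 2024). When there are several rewards $r_1,\dots,r_m$, each user may want a different combination $r(w)=\sum_iw_ir_i$. Cheng et al. (2025) proposed to fine-tune once per reward and to average the resulting drifts with the weights $w$. They call this algorithm DB-MPA. Their variant DB-KLA adjusts the KL weight in the same way.

Their main theoretical result (Lemmas 1 and 2 of that paper) writes the optimal drift as the blended drift plus a remainder. The remainder is bounded at each state and time through a conditional sensitivity, a conditional coefficient of variation, and derivatives of the conditional density of the reward. These quantities need not be finite, and the bound is not carried over to the generated distribution. The authors also warn that the method may fail for small $\alpha$, without determining when. This leaves the following question.

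*How much of the alignment objective can a blend of fine-tuned diffusion models lose, and how many models make the loss arbitrarily small?*

Our contributions are as follows.

- We bound the objective loss of DB-MPA and DB-KLA, and the integrated square of the remainder, in terms of the preference weights and $\alpha$ alone. The bounds are dimension-free and hold for all bounded measurable rewards (Theorem 1 and Corollary 1).
- We prove matching lower bounds for DB-MPA, which hold already for Gaussian pre-trained models (Theorem 2). The worst-case loss stays bounded as $\alpha\to0$ if and only if one reward has more than half of the weight. We obtain the exact leading constant or exponent for every $w$.
- We construct an order-$n$ blend with loss $O(\alpha^{-2n-1})$. At trajectory level, no blend of fewer models attains this order (Theorem 3).

## 2 Related Work

*Blending fine-tuned models:* DeRaDiff (Manujith et al., 2026) takes geometric mixtures of denoising steps. Zhang et al. (2026) show that this sampler, which contains DB-MPA as a special case, is exact for a step-level surrogate objective. They describe its error for the original objective as hard to quantify. Ishii et al. (2026) train one preference-conditioned model and relate it to the tilted target to first order in $1/\alpha$. Khalafi et al. (2025) select composition weights by constrained optimization. We know of no earlier sharp bound on the objective loss of blending.

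*Path weights:* Skreta et al. (2025a) show that a Feynman–Kac weight built from score disagreement corrects a blend to the geometric mixture, and they simulate it with particles. See also Kim et al. (2026). For two models, Xu et al. (2026) give the exact likelihood ratio between guidance scales and the drift of the log-density ratio, which changes sign at scale $1/2$. They use these identities to compare guided laws at different scales. Our Proposition 1 is the $m$-model form of these known identities. The new part is the extremal analysis, including an exponential regime that cannot occur with two models.

*Mixtures and interpolation:* Skreta et al. (2025b) sample mixtures of diffusion models by tracking their densities along the trajectory. Our higher-order blend applies that idea to a signed mixture. Its coefficients are the classical Lagrange weights on a simplex (Nicolaides, 1972).

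## 3 Preliminaries and Problem Formulation

**Diffusion model.** Let $p^{\rm pre}$ be a distribution on $\mathbb R^d$ with finite second moment. As in the analysis of Cheng et al., scores and fine-tuning are exact, time is continuous, and generation starts from pure noise.

We use the stochastic localization coordinates (Eldan, 2013; Montanari, 2023). If the forward process has $x_t=a_tx_0+b_t\epsilon$, put $s=a_t^2/b_t^2$ and $Y_s=a_tx_t/b_t^2$. Then $Y_s$ is $sX$ plus an independent Brownian motion, where $X\sim p^{\rm pre}$. The backward SDE becomes

$$dY_s=\mu(s,Y_s)\,ds+dW_s,\qquad Y_0=0,\qquad \mu(s,y)=\mathbb E[X\mid Y_s=y].$$

Its output is $X=\lim_{s\to\infty}Y_s/s$. This change of variables preserves affine combinations of drifts. Write $P$ for the path law and $\mathcal F_s$ for the filtration of $Y$. Solutions of SDEs are weak solutions with almost surely locally square-integrable drift. These are unique in law (Karatzas and Shreve, 1991, Proposition 5.3.10).

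**Fine-tuning.** Let $r_1,\dots,r_m:\mathbb R^d\to[0,1]$ be measurable. Put

$$B=1/\alpha,\qquad R=(r_1,\dots,r_m)/\alpha\in[0,B]^m .$$

For a weight vector $\theta$, the objective $\mathbb E_q[r(\theta)]-\alpha\,\mathrm{KL}(q\|p^{\rm pre})$ is maximized by $p^\theta=e^{\theta\cdot R}p^{\rm pre}/Z_\theta$, with value $\alpha\log Z_\theta$. The diffusion model of $p^\theta$ has path law $P^\theta=e^{\theta\cdot R(X)}P/Z_\theta$ and drift $\mu^\theta=\mu+u^\theta$, where

$$h^\theta_s=\mathbb E[e^{\theta\cdot R(X)}\mid\mathcal F_s],\qquad dh^\theta_s=h^\theta_s\,u^\theta_s\cdot dW_s .$$

This is Doob's transform, and it is Proposition 1 of Cheng et al. We write $h_i,u_i,\mu_i$ when $\theta=e_i$.

**Problem: the alignment gap.** Let $w$ be a probability vector. After deleting zero weights, we assume that $m\ge2$ and all $w_i>0$. DB-MPA runs the drift $\sum_iw_i\mu_i$. Let $Q$ be its path law and $q$ its output law.

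The objective value of $q$ falls short of the optimum by exactly $\alpha\,\mathrm{KL}(q\|p^w)$. We call this the *gap*. For the objective with a pathwise KL penalty, which RL fine-tuning optimizes, the shortfall is the *trajectory gap* $\alpha\,\mathrm{KL}(Q\|P^w)$. Data processing and the entropy formula for a change of drift (Föllmer, 1985) give

$$\mathrm{KL}(q\|p^w)\le \mathrm{KL}(Q\|P^w)=\frac12\,\mathbb E_Q\int_0^\infty\Big|\mu^w-\sum_iw_i\mu_i\Big|^2ds. \tag{1}$$

The vector in the integrand is the remainder of Cheng et al., written in our coordinates. Our problem is the following.

*Determine $\mathrm{Gap}(w,\alpha)$, the supremum of $\alpha\,\mathrm{KL}(q\|p^w)$ over $d$, $p^{\rm pre}$ and $r_1,\dots,r_m$.*

## 4 The Error of Diffusion Blend

Define

$$\ell_i=\log h_i,\qquad \bar u=\sum_iw_iu_i,\qquad v_i=u_i-\bar u,\qquad A_s=\frac12\int_0^s\sum_iw_i|v_i|^2\,ds' .$$

The process $\ell$ stays in $[0,B]^m$. The process $A$ measures the accumulated disagreement of the models. All proofs are in Appendix A.

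**Proposition 1.** *We have $dQ/dP^w=e^{A_\infty-J}$, where $J=-\log\mathbb E_Qe^{-A_\infty}\in[0,B]$. Hence*

$$\mathrm{KL}(Q\|P^w)=\mathbb E_QA_\infty+\log\mathbb E_Qe^{-A_\infty}. \tag{2}$$

*Moreover, for a $Q$-Brownian motion $W^Q$,*

$$d\ell_i=v_i\cdot dW^Q-\tfrac12|v_i|^2ds+(\text{a term independent of }i). \tag{3}$$

The problem is therefore to find how much disagreement can accumulate while $\ell$ remains in a cube. The answer involves three functions of $w$. The first two are

$$w_*=\max_iw_i,\qquad \nu=\max_{S\subseteq[m]}w_S(1-w_S),\quad\text{where } w_S=\sum_{i\in S}w_i .$$

For the third, let $\|\xi\|=\frac12\sum_i|\xi_i|$ and put

$$H=\{v\in\mathbb R^m:w\cdot v=0\},\qquad \Phi_\xi(v)=(\xi\cdot v)^2-\sum_i\xi_iv_i^2,$$

$$\Xi=\Big\{\xi\in\mathbb R^m\setminus\{0\}:\ \sum_i\xi_i=0,\ \ \Phi_\xi\ge0\text{ on }H\Big\}.$$

By (3), each $\xi\in\Xi$ makes $e^{\xi\cdot\ell}$ a $Q$-submartingale in every instance. Define

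$$\kappa(w)=\inf\Big\{\sum_k\omega_k\|\xi^k\|:\ \xi^k\in\Xi,\ \sum_k\omega_k\xi^k=0\Big\},$$

where the infimum is over finite convex combinations.

**Lemma 1.** *If $w_*<1/2$, then*

$$1-2w_*\le\kappa(w)\le\frac{\sum_iw_i(1-w_i)}{\sum_iw_i(1-w_i)/(1-2w_i)} .$$

*In particular, $\kappa(w)=1-2/m$ for uniform weights and $m\ge3$.*

**Theorem 1 (upper bounds).** *In every instance, the gap and the trajectory gap of DB-MPA are at most $\alpha\min(a,a^2)$, for each of the following choices of $a$:*

1. *$a=\nu(e^B-1-B)$, for every $w$.*
2. *$a=2Bw_*(1-w_*)/(2w_*-1)$, if $w_*>1/2$.*
3. *$a=B^2/2+B$, if $w_*=1/2$. If also $m=2$, one may take $a=B^2/8$.*
4. *$a=C(w,\varepsilon)\,e^{(\kappa(w)+\varepsilon)B}$ for any $\varepsilon>0$, if $w_*<1/2$.*

**Theorem 2 (the worst-case gap).** *Fix $w$. As $\alpha\to\infty$,*

$$\frac{\nu^2}{12}-o(1)\le\alpha^3\,\mathrm{Gap}(w,\alpha)\le\frac{\nu^2}{4}+o(1).$$

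*As $\alpha\to0$,*

$$\mathrm{Gap}(w,\alpha)=\begin{cases}\dfrac{2w_*(1-w_*)}{2w_*-1}+o(1), & w_*>1/2,\\[8pt] (1/8+o(1))/\alpha, & w_*=1/2,\ m=2,\\[3pt] (1/2+o(1))/\alpha, & w_*=1/2,\ m\ge3,\\[3pt] \exp\big((\kappa(w)+o(1))/\alpha\big), & w_*<1/2.\end{cases}$$

*The same statements hold for the trajectory gap. They also hold when the supremum is restricted to Gaussian $p^{\rm pre}$ and smooth rewards.*

**Remark 1.** The threshold comes from a majority vote. Suppose that model $i$ disagrees with the others and that they agree among themselves. By (3), $\ell_i$ then moves relative to the rest with drift proportional to $w_i-\frac12$. If every weight is below $1/2$, an instance can repeatedly set the model with the largest $\ell_i$ against the others, and that model tends to lose. This keeps $\ell$ in the cube for an exponentially long time while $A$ grows. A model with a majority cannot be outvoted in this way.

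**Remark 2.** The pre-trained model itself has gap at most $1$. Also, $\alpha\,\mathrm{KL}(q\|p^{\rm pre})$ is at least the gap minus $1$. Thus three models, each within KL divergence $1/\alpha$ of $p^{\rm pre}$, can have a uniform blend at KL divergence $e^{(1/3-o(1))/\alpha}$ from it. Our examples have large dimension and widely separated scales. They limit what can be guaranteed from bounded rewards, and they do not predict the behaviour of a particular image model.

DB-KLA targets the KL weight $\alpha/\lambda$. It blends one fine-tuned model and the pre-trained model with weights $(\lambda,1-\lambda)$.

**Corollary 1.** *Measure the gap of DB-KLA in the objective with KL weight $\alpha/\lambda$. For $0<\lambda<1$, it is at most $1/\lambda$ times the bound of Theorem 1 for $w=(\lambda,1-\lambda)$. For $\lambda\ge1$, it is at most*

$$\min\Big\{\frac{\lambda(\lambda-1)^2}{32\alpha^3},\ \frac{\lambda-1}{\lambda}\Big\}.$$

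### 4.1 A higher-order variant

The gap can be made arbitrarily small by adding models and letting the weights vary along the trajectory. Let

$$\Lambda_n=\Big\{k\in\mathbb Z_{\ge0}^m:\sum_ik_i=n\Big\},\qquad N_n=|\Lambda_n|=\binom{n+m-1}{n}.$$

**Order-$n$ blend.** Before deployment, fine-tune one model for each weight vector $k/n$ with $k\in\Lambda_n$, and store its optimal value $\alpha\log Z_{k/n}$. Given $w$, run the drift $\sum_k\gamma_k(s)\mu^{k/n}$, where

$$\gamma_k(s)=\frac{c_k(w)\,h^{k/n}_s}{\sum_jc_j(w)\,h_s^{j/n}},\qquad c_k(w)=\prod_{i=1}^m\binom{nw_i}{k_i}.$$

By Girsanov's theorem, up to a factor independent of $\theta$,

$$h_s^\theta\propto Z_\theta\exp\Big(\int_0^s\mu^\theta\cdot dY-\frac12\int_0^s|\mu^\theta|^2ds'\Big).$$

So the weights are computed from drifts that the sampler already evaluates. No reward evaluations, particles or restarts are needed.

For the lower bound, a *blend of $N$ models* is any sampler whose drift always lies in the linear span of $N$ drift fields. The fields may depend on the instance, but not on $w$. The coefficients may depend on the instance, on $w$ and on the past trajectory.

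**Theorem 3.** *Let $\delta_n=(B/n)(e^{B/n}-1)^n$, so that $\delta_n\le e^B(B/n)^{n+1}$.*

1. *If $\delta_n\le1/2$, the order-$n$ blend has gap and trajectory gap at most $\alpha\delta_n^2$, in every instance and for every $w$ in the simplex.*
2. *There is $c_m>0$ such that, for every integer $n\ge B$, some instance has the following property. For any fewer than $N_n$ models, there is a $w$ in the simplex at which every blend of them has trajectory gap at least $\alpha(c_mB/n)^{2n}$.*

*Consequently, if $N_n\le N<N_{n+1}$, the optimal worst-case trajectory gap with $N$ models is $\Theta(\alpha^{-2n-1})$ as $\alpha\to\infty$. For fixed $\alpha$ and $m$, the number of models necessary and sufficient for trajectory gap $\varepsilon\to0$ is*

$$\frac{1+o(1)}{(m-1)!}\left(\frac{\log(1/\varepsilon)}{2\log\log(1/\varepsilon)}\right)^{m-1}.$$

**Remark 3.** The rate $\alpha^{-3}$ of DB-MPA is therefore optimal at trajectory level among all blends of fewer than $m(m+1)/2$ models. Its failure for small $\alpha$ can be avoided: the order-$1$ blend uses the same $m$ models and has gap at most $1$ for all $w$ and $\alpha$ (Appendix A.6).

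## 5 Conclusions

We have replaced the pointwise remainder bound for Diffusion Blend by sharp bounds on the alignment objective. Constant weights are order-optimal under strong regularization. Under weak regularization their worst-case loss is bounded only when one reward has a strict majority. Weights that follow the trajectory remove this restriction and, with more models, give any desired accuracy. The results do not cover score estimation or discretization error, and the lower bound of Theorem 3 is proved only for the trajectory objective.

## Appendix A: Technical Proofs

Write $\operatorname{osc}x=\max_ix_i-\min_ix_i$ and $|v|_w^2=\sum_iw_iv_i^2$. If $\sum_i\xi_i=0$, then $\xi\cdot x\le\|\xi\|\operatorname{osc}x$. For $v\in H$, Cauchy–Schwarz applied to $w_iv_i=-\sum_{j\ne i}w_jv_j$ gives

$$|v|_w^2\ge\frac{w_i}{1-w_i}\,v_i^2. \tag{4}$$

When the $v_i$ are vectors, we evaluate quadratic forms in $v$ on each spatial coordinate and sum the results.

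A *bounded system* consists of a Brownian motion $W$ under a measure $P$ and continuous martingales $h_1,\dots,h_m\in[1,e^B]$ with deterministic initial values and $dh_i=h_iu_i\cdot dW$. Define $\ell,\bar u,v,A$ as in Section 4, and put

$$R=\ell_\infty,\qquad P^w=\frac{e^{w\cdot R}}{Z_w}P,\qquad Q=D_\infty P,\qquad K=\mathrm{KL}(Q\|P^w).$$

Here $D$ is the stochastic exponential of $\int\bar u\cdot dW$. Every diffusion instance is a bounded system.

### A.1 Proof of Proposition 1

We prove the proposition for every bounded system. Since $d\ell_i=u_i\cdot dW-\frac12|u_i|^2ds$ and $0\le\ell_i\le B$, every stopping time $\sigma$ satisfies

$$\mathbb E\Big[\int_\sigma^\infty|u_i|^2ds\ \Big|\ \mathcal F_\sigma\Big]\le2B.$$

Thus $\int\bar u\cdot dW$ is a continuous BMO martingale. The stochastic exponential of such a martingale is a uniformly integrable martingale (Kazamaki, 1994, Theorem 2.3). So $Q$ is a probability measure equivalent to $P$, and $W^Q=W-\int\bar u\,ds$ is a $Q$-Brownian motion. In a diffusion instance, $Q$ is therefore the law of DB-MPA, and its output exists almost surely.

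From $w\cdot d\ell=\bar u\cdot dW-\frac12|\bar u|^2ds-dA$ we get

$$D_s=\exp\big(w\cdot(\ell_s-\ell_0)+A_s\big). \tag{5}$$

Hence $dQ/dP^w=e^{A_\infty-J}$ with $J=w\cdot\ell_0-\log Z_w\le B$. Integrating the reciprocal density under $Q$ gives $J=-\log\mathbb E_Qe^{-A_\infty}\ge0$, and (2) follows. Finally,

$$d\ell_i=v_i\cdot dW^Q-\tfrac12|v_i|^2ds+\big(\bar u\cdot dW^Q+\tfrac12|\bar u|^2ds\big),$$

which is (3). ∎

We record one consequence of (3). If $V$ is smooth and $V(x+c\mathbf 1)=V(x)$ for all real $c$, then the $Q$-drift of $e^{V(\ell)}$ is

$$\tfrac12e^{V(\ell)}\big(\Phi_{\nabla V(\ell)}(v)+v^\top\nabla^2V(\ell)\,v\big)\,ds. \tag{6}$$

### A.2 Proof of Lemma 1 and properties of $\Xi$

If $\sum_j\xi_j=0$, then $e_i-w_i\mathbf 1\in H$ satisfies

$$\Phi_\xi(e_i-w_i\mathbf 1)=\xi_i(\xi_i-1+2w_i). \tag{7}$$

Every $\xi\in\Xi$ has a positive coordinate $\xi_i$. By (7), $\|\xi\|\ge\xi_i\ge1-2w_*$. This proves the lower bound.

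Put $c_i=(1-2w_i)/(1-w_i)$ and $\xi^i=c_i(e_i-w)$. On $H$, (4) gives

$$\Phi_{\xi^i}(v)=c_i\big(|v|_w^2-(1-c_i)v_i^2\big)\ge0 .$$

Thus $\xi^i\in\Xi$. Also $\|\xi^i\|=1-2w_i$ and $\sum_i(w_i/c_i)\xi^i=0$. Taking $\omega_i\propto w_i/c_i$ proves the upper bound. ∎

**Lemma 2.** *Let $w_*<1/2$.*

*(a) For $\xi\in\Xi$, the form $\Phi_\xi(v)+(\xi\cdot v)^2$ is positive definite on $H$.*

*(b) For $0<\kappa'<\kappa(w)$, there is $y\in\mathbb R^m$ with $\operatorname{osc}y<1$ and $\|\xi\|-\xi\cdot y>\kappa'$ for all $\xi\in\Xi$.*

*Proof.* (a) Suppose that $v\in H$, $\Phi_\xi(v)=0$ and $\xi\cdot v=0$. Since $\Phi_\xi$ is positive semidefinite on $H$, the vector $v$ lies in its kernel. Thus $\sum_j\xi_jv_jv'_j=0$ for all $v'\in H$, so $\xi_jv_j=cw_j$ for some $c$. Summing over $j$ gives $c=0$. Hence $\xi_jv_j=0$ for all $j$.

If some $\xi_i$ were zero, then by (7) this argument would apply to $e_i-w_i\mathbf 1$. That vector has no zero coordinate, which would force $\xi=0$. So every $\xi_j$ is nonzero, and $v=0$.

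(b) For $i\ne j$ and $t\ge0$, the vector $\xi=e_i-w+t(e_i-e_j)$ belongs to $\Xi$, because on $H$

$$\Phi_\xi(v)=|v|_w^2+(t^2+t)(v_i-v_j)^2. \tag{8}$$

Let $g(z)$ be the infimum defining $\kappa(w)$, with the constraint changed to $\sum_k\omega_k\xi^k=z$. This is a nonnegative convex function on the hyperplane $\sum_iz_i=0$. It is finite near $0$, since $0$ lies in the relative interior of the convex hull of the vectors $e_i-w$. So $g$ has a subgradient $x$ at $0$, and

$$\|\xi\|\ge g(\xi)\ge\kappa(w)+\xi\cdot x\qquad\text{for all }\xi\in\Xi.$$

Inserting the vectors in (8) and letting $t\to\infty$ gives $\operatorname{osc}x\le1$. Take $y=\rho x$ with $\rho=\kappa'/\kappa(w)$. Then $\|\xi\|-\xi\cdot y\ge\kappa'+(1-\rho)\|\xi\|>\kappa'$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

It suffices to prove that, for every stopping time $\sigma$,

$$\mathbb E_Q[A_\infty-A_\sigma\mid\mathcal F_\sigma]\le a. \tag{9}$$

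Indeed, (2) then gives $K\le a$. Using $\log x\le x-1$ and optional projection, it also gives

$$K\le\mathbb E_Q[A_\infty+e^{-A_\infty}-1]\le\tfrac12\mathbb E_QA_\infty^2=\mathbb E_Q\int_0^\infty(A_\infty-A_s)\,dA_s\le a^2 .$$

The theorem then follows from (1).

Suppose that a smooth function $F(\ell)$ has $Q$-drift at least $c\,dA$ for some $c>0$. By localization and monotone convergence, (9) holds with $a=(\max F-\min F)/c$, where the extrema are over $[0,B]^m$. We give such an $F$ in each case.

*Case 1.* Let $\Psi(\ell)=\sum_iw_ie^{\ell_i-w\cdot\ell}\ge1$. By (6), and (8) with $t=0$, its drift is $\Psi\,dA\ge dA$. For $z\le B$ we have $e^z\le1+z+z^2(e^B-1-B)/B^2$. The convex function $\sum_iw_i(\ell_i-w\cdot\ell)^2$ is maximized at a vertex of the cube, so it is at most $\nu B^2$. Hence $\Psi\le1+\nu(e^B-1-B)$.

*Case 2.* Let $w_1=w_*$ and $G=\ell_1-w\cdot\ell$, so that $|G|\le(1-w_1)B$. By (3),

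$$dG=v_1\cdot dW^Q+dA-\tfrac12|v_1|^2ds .$$

By (4), the drift is at least $\frac{2w_1-1}{w_1}\,dA$. Take $F=G$.

*Case 3.* Now the drift of $G$ is nonnegative and $|G|\le B/2$. The function $F=\frac12(G+1+B/2)^2$ has drift

$$(G+1+B/2)\big(dA-\tfrac12|v_1|^2ds\big)+\tfrac12|v_1|^2ds\ \ge\ dA,$$

and $\max F-\min F\le B^2/2+B$. If $m=2$, then $dA=\frac12|v_1|^2ds$, and we take $F=G^2/2\le B^2/8$ instead.

*Case 4.* Choose $\omega_k,\xi^k$ as in the definition of $\kappa(w)$, with $\tilde\kappa=\sum_k\omega_k\|\xi^k\|\le\kappa(w)+\varepsilon/2$. Put $t=1+1/B$ and

$$F(\ell)=\sum_k\omega_k\exp\big(t\,\xi^k\cdot\ell-tB\|\xi^k\|\big).$$

On the cube, $F\le1$. By Jensen's inequality, $F\ge e^{-(B+1)\tilde\kappa}$. Lemma 2(a) gives $c=c(w,\varepsilon)>0$ such that, for all $k$ and all $v\in H$,

$$\Phi_{t\xi^k}(v)=t\,\Phi_{\xi^k}(v)+t(t-1)(\xi^k\cdot v)^2\ge\frac cB|v|_w^2 .$$

By (6), the drift of $F$ is at least $(c/B)F\,dA$. So (9) holds with $a=(B/c)e^{(B+1)\tilde\kappa}$, which is at most $C(w,\varepsilon)e^{(\kappa(w)+\varepsilon)B}$. ∎

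*Proof of Corollary 1.* The pre-trained model is the model fine-tuned for the zero reward, and the gap is at most $(\alpha/\lambda)K$. This settles $\lambda<1$.

For $\lambda\ge1$, the derivations of (2) and (5) remain valid, and $C=-A$ is increasing. For a stopping time $\sigma$, put $\psi(\theta)=\log\mathbb E[e^{\theta R_1}\mid\mathcal F_\sigma]$. Then $\psi(0)=0$, $0\le\psi'\le B$ and $0\le\psi''\le B^2/4$. By (5),

$$\log\mathbb E_Q[e^{C_\infty-C_\sigma}\mid\mathcal F_\sigma]=\psi(\lambda)-\lambda\psi(1)\le\min\{j,(\lambda-1)B\},\qquad j=\frac{\lambda(\lambda-1)B^2}8 .$$

So (2) gives $K\le\min\{j,(\lambda-1)B\}$, and Jensen's inequality gives $\mathbb E_QC_\infty\le j$. Moreover,

$$K\le\mathbb E_Q[e^{C_\infty}-1-C_\infty]=\mathbb E_Q\int_0^\infty(e^{C_\infty-C_s}-1)\,dC_s\le j(e^j-1).$$

Since $\min\{1,e^j-1\}\le2j$, we obtain $K\le2j^2$. ∎

### A.4 Realization by Gaussian models

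The next lemma turns a lower bound for trajectories into one for outputs. The idea is that a Gaussian model with widely separated scales generates its coordinates one after another, so its output records its trajectory.

**Lemma 3.** *Consider a bounded system in the filtration of a one-dimensional Brownian motion $W$. The supremum of $\mathrm{KL}(q\|p^w)$ over Gaussian $p^{\rm pre}$ and smooth rewards in $[0,1]$ is at least the value $K$ of this system.*

*Proof. Step 1: finitely many increments.* Divide $[0,n]$ into $d=n2^n$ equal intervals. Rescale the increments of $W$ on these intervals to independent Brownian motions $W^1,\dots,W^d$ on $[0,1]$. Put $g_j=W^j(1)$ and $\mathcal G_n=\sigma(g_1,\dots,g_d)$. The $\mathcal G_n$ increase to $\mathcal F_\infty$.

By martingale convergence and mollification, there are smooth maps $\rho^n:\mathbb R^d\to[0,B]^m$ with bounded derivatives such that $R^n=\rho^n(g)\to R$ in $L^2$. Let $h^n,u^n,A^n$ belong to the system $h^n_i(s)=\mathbb E[e^{R^n_i}\mid\mathcal F_s]$. Doob's inequality gives $\sup_s|h^n_i-h_i|\to0$ in $L^2$. The Itô isometry gives $h^n_iu^n_i\to h_iu_i$ in $L^2(ds\times P)$. All these martingales lie in $[1,e^B]$, so $u_i^n\to u_i$ in $L^2(ds\times P)$. Hence $A^n_\infty\to A_\infty$ in $L^1$.

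*Step 2: separated scales.* Fix $n$. For $\tau\in[0,1]^d$ and $z\in\mathbb R^d$, let

$$H_i(\tau,z)=\mathbb E\exp\rho^n_i\big((z_j+\sqrt{1-\tau_j}\,g_j)_{j\le d}\big).$$

Write $W(\tau)=(W^j(\tau_j))_{j\le d}$. Let $\varphi_j(\tau)$ be half the variance of $\partial_{z_j}\log H_i(\tau,W(\tau))$ when $i$ is drawn from $w$. This function is uniformly bounded and continuous in $\tau$. Itô's formula gives

$$A^n_\infty=\sum_j\int_0^1\varphi_j(1,\dots,1,t,0,\dots,0)\,dt,$$

with $t$ in position $j$.

Now take $p^{\rm pre}=\mathcal N(0,\operatorname{diag}(\sigma_j^2))$ with $\sigma_j=M^{-j}$, and the rewards $r(x)=\alpha\rho^n((x_j/\sigma_j)_j)$. The normalized posterior means $\sigma_jY_{s,j}/(1+s\sigma_j^2)$ are independent continuous Gaussian martingales with variances

$$\tau_j(s)=\frac{s\sigma_j^2}{1+s\sigma_j^2}.$$

We may therefore construct $Y$ on our probability space by setting these means equal to $W^j(\tau_j(s))$. Then $X_j=\sigma_jg_j$, and the martingales of this instance are $H_i(\tau(s),W(\tau(s)))$. Its total disagreement is

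$$A^{n,M}_\infty=\sum_j\int_0^\infty\varphi_j(\tau(s))\,d\tau_j(s).$$

When $\tau_j(s)=t\in(0,1)$, we have $\tau_k/(1-\tau_k)=M^{2(j-k)}t/(1-t)$. As $M\to\infty$, it follows that $\tau_k\to1$ for $k<j$ and $\tau_k\to0$ for $k>j$. By bounded convergence, $A_\infty^{n,M}\to A_\infty^n$ in $L^1$. Choose $M_n$ so that $A_\infty^{n,M_n}\to A_\infty$ in $L^1$.

*Step 3: outputs.* By (5), the densities $D^n_\infty$ of the blends in these Gaussian instances converge in probability to $D_\infty$. All have mean one, so by Scheffé's lemma they converge in $L^1$. The output density with respect to $p^{\rm pre}$, evaluated at $X$, is $\mathbb E[D^n_\infty\mid\mathcal G_n]$. It also converges to $D_\infty$ in $L^1$. The target densities converge in probability to $e^{w\cdot R}/Z_w$. Fatou's lemma, applied to the nonnegative function $x\log(x/y)-x+y$ of the two densities, gives $\liminf_n\mathrm{KL}(q\|p^w)\ge K$. ∎

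### A.5 Proof of Theorem 2

The upper bounds follow from Theorem 1. By Lemma 3 and (1), it remains to construct bounded systems with large $K$, driven by one Brownian motion. Recall that $K\ge\mathbb E_QA_\infty-B$.

**Two groups.** Fix a nonempty proper subset $S\subset[m]$. Let $g$ be a Brownian motion started in $(1,e^B)$ and stopped when it leaves that interval. Put $h_i=g$ for $i\in S$ and $h_i=1+e^B-g$ otherwise. Let $\Delta=\log(g/(1+e^B-g))$.

By (3), under $Q$ and in the clock of its quadratic variation, $\Delta$ is a Brownian motion with drift $w_S-\frac12$. It is stopped at its exit time $\tau$ from $(-B,B)$, and

$$A_\infty=\tfrac12w_S(1-w_S)\,\tau .$$

*The limit $B\to0$.* Choose $S$ attaining $\nu$, and let $\Delta_0=0$. Then $\tau/B^2$ is the exit time from $(-1,1)$ of a Brownian motion with drift $O(B)$. Its moments converge to those of the driftless exit time, which has variance $2/3$. Expanding (2) gives

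$$K=\tfrac12\operatorname{Var}_QA_\infty+O(B^6)=(\nu^2/12+o(1))B^4 .$$

From here on, $B\to\infty$.

*The case $w_*>1/2$.* Let $S$ consist of the heaviest index, and let $\Delta_0=-B+\sqrt B$. The exit is at $B$ with probability at least $1-e^{-(2w_*-1)\sqrt B}$. Optional stopping gives $\mathbb E_Q\tau=(2+o(1))B/(w_*-\frac12)$.

To make $J$ small, first keep $h$ constant for one unit of time. On an event of probability $1/B$, determined by $W$ during that time, keep it constant forever. Otherwise run the system just described. Then $\mathbb E_Qe^{-A_\infty}\ge1/B$, so (2) gives

$$K\ge(1-o(1))\,\frac{2Bw_*(1-w_*)}{2w_*-1}-\log B .$$

*The case $w=(\frac12,\frac12)$.* With $\Delta_0=0$ we have $\mathbb E_Q\tau=B^2$. Hence $K\ge B^2/8-B$.

**Controlled systems.** Let $L=B-\log m$. Take a bounded control $v_s\in H$ that is constant between stopping times. Solve

$$d\pi_i=\pi_i(v_i-\pi\cdot v)\,dW$$

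in the open probability simplex, and put $h=e^B\pi$. Set $v=0$ after the first time $\tau$ at which $\operatorname{osc}\ell=L$. Then $\pi_i\ge e^{-L}/m$ at all times, so $h_i\in[1,e^B]$.

Here $u_i-\bar u=v_i$, so (3) holds with the chosen control. Modulo $\mathbf 1$, the starting point $\ell_0$ can be any vector of oscillation less than $L$. In both constructions below, $\ell$ must travel a fixed positive distance between switches of the control. Since $\ell$ has bounded coefficients, the switching times do not accumulate.

*The case $w_1=1/2$, $m\ge3$.* Under the control $v=e_i-w_i\mathbf 1$, the coordinates other than $i$ keep their mutual differences. Relative to them, $\ell_i$ is a Brownian motion with drift $w_i-\frac12$ under $Q$, and $dA=\frac12w_i(1-w_i)\,ds$. We call this *moving $i$*.

Fix $\delta\in(0,\frac12)$. A round starts with $\ell_i-\ell_1=(1-2\delta)L$ for all $i\ge2$ and has two stages.

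1. Move $1$ until the common difference $\ell_i-\ell_1$ reaches $(1-\delta)L$ or $-L$. The expected duration is $\delta(2-2\delta)L^2$. The exit at $-L$ stops the system and has probability $\delta/(2-\delta)$.
2. Move each $i\ge2$ in turn until $\ell_i-\ell_1$ returns to $(1-2\delta)L$ or reaches $L$. The exit at $L$ stops the system. Since $w_i<1/2$, it has probability at most $e^{-(1-2w_i)\delta L}=o(1)$.

Repeat rounds until the system stops. The expected number of rounds tends to $(2-\delta)/\delta$. Counting only the first stages, where $dA=ds/8$, gives

$$\mathbb E_QA_\infty\ge(1-o(1))(2-\delta)(2-2\delta)L^2/8 .$$

Since $\delta$ is arbitrary, there are systems with $K\ge(\frac12-o(1))B^2$.

*The case $w_*<1/2$.* We bound the exit time with an exponential Lyapunov function, as in the theory of Freidlin and Wentzell (1984). Fix $0<\kappa'<\kappa(w)$ and $0<\delta<\kappa'/5$. Take $y$ from Lemma 2(b), and put

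$$\xi^{ij}=\frac{\kappa'(e_i-e_j)}{1-y_i+y_j}\quad(i\ne j),\qquad \mathcal K=\operatorname{conv}\{\xi^{ij}\}.$$

The convex function $\|\xi\|-\xi\cdot y$ equals $\kappa'$ at every $\xi^{ij}$. Hence $\mathcal K\cap\Xi=\emptyset$, and every nonzero $\xi\in\mathcal K$ has a direction $v\in H$ with $\Phi_\xi(v)<0$. By compactness, there are $c>0$ and a finite nonempty set $\mathcal V\subset\{v\in H:|v|_w=1\}$ such that

$$\min_{v\in\mathcal V}\Phi_\xi(v)\le-c\qquad\text{whenever }\xi\in\mathcal K\text{ and }\|\xi\|\ge\delta. \tag{10}$$

For $b\ge1$, define

$$V(x)=b\log\Big(\frac1{m(m-1)}\sum_{i\ne j}e^{\xi^{ij}\cdot(x-Ly)/b}\Big).$$

This function is convex and invariant under adding multiples of $\mathbf 1$. It satisfies $V(Ly)=0$, $\nabla V\in\mathcal K$ and $\|\nabla^2V\|_{\rm op}\le C/b$. Here and below, $C$ is independent of $b$ and $B$. We need two further estimates.

- If $\operatorname{osc}x\le L$, convexity gives $V(x)\le\nabla V(x)\cdot(x-Ly)\le2L\|\nabla V(x)\|$.
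- If $\operatorname{osc}x=L$, the term with $x_i-x_j=L$ gives $V(x)\ge\kappa'L-2b\log m$.

Start at $\ell_0=Ly$ modulo $\mathbf 1$. Choose $v\in\mathcal V$ minimizing $\Phi_{\nabla V(\ell)}(v)$, and choose again each time $\ell$ has moved Euclidean distance $1$ since the last choice. Between choices, $\nabla V(\ell)$ changes by at most $C/b$. For a sufficiently large $b$, independent of $B$, formula (6) now gives the following.

- If $\|\nabla V\|\ge\delta$ at the last choice, then by (10) the drift of $e^{V(\ell)}$ is nonpositive until the next choice.
- Otherwise $\|\nabla V\|\le2\delta$ until the next choice. Then $V\le4\delta L$, and the drift is at most $Ce^{4\delta L}ds$.

Therefore $\mathbb E_Qe^{V(\ell_{\tau\wedge T})}\le1+CTe^{4\delta L}$ for every $T$. With $T=e^{(\kappa'-5\delta)L}$, Markov's inequality yields

$$Q(\tau\le T)\le m^{2b}e^{-\kappa'L}\big(1+CTe^{4\delta L}\big)\to0 .$$

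Since $A_\infty=\tau/2$, we get $K\ge T/4-B$ for large $B$. Letting $\delta\downarrow0$ and $\kappa'\uparrow\kappa(w)$ completes the proof. ∎

### A.6 Proof of Theorem 3

**Upper bound.** Let $\hat g=\sum_{k\in\Lambda_n}c_k(w)e^{k\cdot R/n}$. We first show that

$$|\hat g\,e^{-w\cdot R}-1|\le\delta_n. \tag{11}$$

Put $y_i=e^{R_i/n}\in[1,e^{B/n}]$ and $f(\zeta)=\prod_i(y_i-\zeta)^{nw_i}$, with principal branches. The exponents sum to the integer $n$, so $f$ extends analytically to the complement of $I=[\min_iy_i,\max_iy_i]$. We have $f(0)=e^{w\cdot R}$. For large $|\zeta|$,

$$f(\zeta)=(-\zeta)^n\prod_i(1-y_i/\zeta)^{nw_i}.$$

The constant Laurent coefficient of this expression is $\sum_kc_k(w)y^k=\hat g$. Integrate $f(\zeta)/\zeta$ over a large circle, and contract the contour onto $0$ and the two sides of $I$. This gives

$$|\hat g-f(0)|\le\int_I\prod_i|y_i-t|^{nw_i}\,\frac{dt}t\le f(0)\,(e^{B/n}-1)^n\,\frac Bn,$$

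which is (11).

If $\delta_n\le1/2$, then $\hat g$ is bounded and bounded away from zero. The martingale $\hat h_s=\mathbb E[\hat g(X)\mid\mathcal F_s]=\sum_kc_k(w)h^{k/n}_s$ satisfies

$$d\hat h=\hat h\sum_k\gamma_ku^{k/n}\cdot dW,\qquad \sum_k\gamma_k=1.$$

By Girsanov's theorem, the order-$n$ blend has path law $\hat Q=\hat g(X)P/\mathbb E\hat g(X)$.

By (11), $\phi=\log(d\hat Q/dP^w)$ lies in an interval of length $\omega=\log\frac{1+\delta_n}{1-\delta_n}\le2\delta_n\log3$. Hoeffding's lemma gives

$$0=\log\mathbb E_{\hat Q}e^{-\phi}\le-\mathbb E_{\hat Q}\phi+\omega^2/8.$$

So $\mathrm{KL}(\hat Q\|P^w)\le\omega^2/8\le\delta_n^2$, which proves part 1.

For $n=1$ and any $B$, we have $\hat ge^{-w\cdot R}=\Psi(R)\in[1,e^B]$. Then $\phi\le B$, so the gap is at most $1$, as stated in Remark 3.

**Lower bound.** Let $d=N_n\le m^n$ and $\eta=B/n\le1$. Let $p^{\rm pre}$ be uniform on the standard basis $(e_j)_{j\in\Lambda_n}$ of $\mathbb R^d$. Define

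$$y^j=\mathbf 1+\eta j/n\in\mathbb R^m,\qquad R_i(e_j)=n\log y^j_i\in[0,B].$$

Let $E$ be the $d\times d$ matrix with entries $E_{jk}=e^{k\cdot R(e_j)/n}=(y^j)^k$.

We first bound its least singular value. For $a\in\mathbb R^{\Lambda_n}$, let $f(y)=\sum_ka_ky^k$. For $z\in\mathbb C^m$, write $z_+=\sum_iz_i$. Then

$$f(z_+\mathbf 1+\eta z)=\sum_{j\in\Lambda_n}(Ea)_j\prod_{i=1}^m\prod_{l=0}^{j_i-1}\frac{nz_i-lz_+}{l+1}.$$

Indeed, the $j$th product equals $\delta_{jk}$ at $z=k/n$. So the $d$ products form a basis of the homogeneous polynomials of degree $n$, and the two sides agree at all points $k/n$.

Every $y\in\mathbb C^m$ with all $|y_i|=1$ can be written as $z_+\mathbf 1+\eta z$, where $z_+=\sum_iy_i/(m+\eta)$. Then $|z_+|\le1$ and $|z_i|\le2/\eta$, so $|nz_i-lz_+|\le3n/\eta$. Parseval's identity and the multinomial theorem give

$$|a|\le\max_{|y_i|=1}|f(y)|\le\frac{(3mn/\eta)^n}{n!}\,|Ea|\le(3em/\eta)^n\,|Ea|. \tag{12}$$

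In this instance each drift is a vector of posterior probabilities. The matrix with columns $\mu^{k/n}(s,Y_s)$ is

$$\operatorname{diag}(\pi)\,E\,\operatorname{diag}(1/h_s^{k/n}),\qquad \pi_j=\frac{e^{Y_{s,j}}}{\sum_le^{Y_{s,l}}} .$$

With $P$-probability at least $1/2$, we have $\sup_{s\le1}|Y_s|_\infty\le1+\sqrt{2\log(4d)}$. Recall that $d\le m^n$ and $h_s^{k/n}\le e^n$. On this event, (12) therefore shows that for all $s\le1$ the least singular value of the matrix is at least $\sigma=(c\eta)^n$, where $c>0$ depends only on $m$.

Let $U_s$ be the span, at $(s,Y_s)$, of any fewer than $d$ drift fields. Testing the matrix against a unit vector orthogonal to $U_s$ gives, on the same event,

$$\sum_k\operatorname{dist}(\mu^{k/n},U_s)^2\ge\sigma^2\qquad(s\le1).$$

Hence for some $k$ the event

$$\mathcal E=\Big\{\int_0^1\operatorname{dist}(\mu^{k/n},U_s)^2ds\ge\sigma^2/d\Big\}$$

has $P(\mathcal E)\ge1/(2d)$. Take $w=k/n$. Then $P^w(\mathcal E)\ge\rho$, where $\rho=e^{-n}/(2d)$.

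Let $Q'$ be the law of any blend of these fields. If $Q'(\mathcal E)\ge\rho/2$, the entropy formula used in (1) gives $\mathrm{KL}(Q'\|P^w)\ge\rho\sigma^2/(4d)$. Otherwise Pinsker's inequality gives $\mathrm{KL}(Q'\|P^w)\ge\rho^2/2$. Both bounds are at least $(c_m\eta)^{2n}$ for a suitable $c_m>0$. This proves part 2.

**Consequences.** Part 1 at order $n$ and part 2 at order $n+1$ give the rate $\Theta(\alpha^{-2n-1})$. For fixed $\alpha$ and $m$, both bounds have the form $\exp(-2n\log n+O(n))$. They therefore reach $\varepsilon$ at

$$n\sim\frac{\log(1/\varepsilon)}{2\log\log(1/\varepsilon)}.$$

Since $N_n\sim n^{m-1}/(m-1)!$, the stated number of models follows. ∎
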